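# Cross-Learning with Graphical Feedback Admits No Small-Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder who learns from censored auction feedback reuses each observation across bids and across private values. For the general model of this reuse, with i.i.d. contexts and a feedback graph of independence number $\alpha$, Huang and Huang proved the regret bound $\widetilde O(\sqrt{\alpha T})$. With a single context, or with full information, the horizon $T$ can be replaced by the loss $L^\star$ of the best policy. We show that this is impossible in the combined model. Under the promise $L^\star\le L$, the worst-case regret is

$$\Omega\Big(\min\big\{\sqrt{\alpha T},\ \alpha^2+\alpha\sqrt L+\alpha^{2/3}T^{1/3}+\alpha^{2/5}T^{1/5}L^{2/5}\big\}\Big),$$

even if the graph is fixed and the context distribution is known and uniform. For $\alpha=1$, the regret is $\Omega(T^{1/3})$ when some policy never incurs a loss, and $\Omega(\sqrt T)$ already at $L^\star=T^{3/4}$. We also prove that the exponent $1/3$ is optimal when the context distribution is known. In that setting, a zero-loss policy permits a polynomial improvement on $\sqrt{\alpha T}$ exactly when $T$ is polynomially larger than $\alpha^3$.

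## 1 Introduction

Censored feedback can often be used more than once. In a repeated first-price auction, the outcome of one bid determines the outcomes of higher bids, and each outcome can be priced under any private value (Han et al., 2024). Cross-learning contextual bandits with graphical feedback abstract this situation. Playing one of $K$ arms reveals the losses of its out-neighbors in a directed graph, in all $M$ contexts.

Huang and Huang (2025) proved that, for i.i.d. contexts and oblivious losses, every strongly observable graph admits regret $\widetilde O(\sqrt{\alpha T})$. This is also the rate for one context, so in the worst case the contexts are free.

The usual next improvement is a *small-loss* bound, in which $L^\star$ replaces $T$. Both ingredients of the model support one. With many contexts and full information, Hedge in each context has regret $\widetilde O(\sqrt{L^\star}+1)$. With one context and any strongly observable graph, Zhang et al. (2026) recently obtained $\widetilde O(\sqrt{\alpha L^\star}+\alpha)$. It is natural to expect the same bound when the two are combined. We show that no bound of this kind exists.

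**Theorem 1 (Informal).** *For all $\alpha$, $T\ge16\alpha$ and $L\ge0$, there is a graph with independence number $\alpha$ and $\log K=O(\log^2T)$ on which the promise $L^\star\le L$ still allows an adversary to force regret of order*

$$\Phi(\alpha,T,L)=\min\big\{\sqrt{\alpha T},\ \alpha^2+\alpha\sqrt L+\alpha^{2/3}T^{1/3}+\alpha^{2/5}T^{1/5}L^{2/5}\big\}.$$

**Theorem 2.** *Suppose the graph is strongly observable, the context distribution is known, and $L^\star=0$. Then there is a learner with regret $\widetilde O(\alpha T^{1/3}+\alpha^2)$. The hidden factors are logarithmic in $K$ and $T$ and do not involve $M$.*

For $\alpha=1$ and a known context distribution, these theorems and the bound of Huang and Huang give the last row below.

| Setting | $L^\star=0$ | $L^\star\le T^{3/4}$ |
|---|---|---|
| One context, any graph | $\widetilde O(1)$ | $\widetilde O(T^{3/8})$ |
| Many contexts, full information | $\widetilde O(1)$ | $\widetilde O(T^{3/8})$ |
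| Many contexts, worst graph | $\widetilde\Theta(T^{1/3})$ | $\widetilde\Theta(T^{1/2})$ |

**Contributions.** First, we rule out every guarantee of the form $f(\alpha,L^\star)\cdot\mathrm{polylog}(K,M,T)$, whatever the function $f$. Second, we show that $\sqrt{\alpha T}$ cannot be improved when $L\ge\alpha^{1/4}T^{3/4}$, nor when $T\le\alpha^3$ and $L=0$. The latter already happens on transitively closed graphs with at most $\alpha^2$ arms. Third, we show that the exponent $1/3$ and the threshold $T\approx\alpha^3$ are sharp for a known context distribution. Section 5 lists the gaps that remain.

### 1.1 Technical Overview

**Attacking one context at a time.** The proof of the $\sqrt{\alpha T}$ bound shows that, in each round, a typical context is well observed. It allows a different small set of contexts to be badly observed in each round. Our adversary makes each of $n$ contexts badly observed in turn and puts noise on a context only during its turn. The learner then solves $n$ separate problems, while $L^\star$ counts only the noise of one.

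**Hiding from both past and future.** When $\alpha=1$, one of any two arms observes the other, so this isolation seems impossible. We let the direction of an edge depend on whether two arms agree on a label. Past contexts must use the correct label to avoid a loss, and the correct label points their edges the wrong way. Future contexts would need the correct label to help, but it has not been revealed. A binary tree reduces the number of labels per arm to $\lceil\log_2 n\rceil$.

**Making information expensive.** The learner could accept a unit loss to observe the attacked context. We therefore place noise only in a random $1/n$ fraction of the rounds. There are $n$ phases of about $n^2$ rounds, each forcing constant regret, which gives $T^{1/3}$.

**Why the exponent cannot be raised.** The arms that a zero-loss policy observes well can be described by $\widetilde O(\alpha)$ bits. Our learner guesses a description and arranges for other contexts to observe the described arms. It tests all descriptions at once by paying for a few short stretches of exploration.

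### 1.2 Related Work

**Bandits with feedback graphs.** The model is due to Mannor and Shamir (2011), and Alon et al. (2015) classified its rates. Small-loss bounds were developed by Lykouris et al. (2018), Lee et al. (2020), and Zhang et al. (2026). The closest negative result we know is that of Lee et al., who rule out small-loss bounds on *weakly* observable graphs. Our hard graphs have all self-loops. Our upper bound borrows the fixed-point sampling rule of Zhang et al.

**Cross-learning.** Balseiro et al. (2019) introduced cross-learning. Schneider and Zimmert (2023) attained $\widetilde O(\sqrt{KT})$ without knowing the context distribution.

**Combining the two.** Han et al. (2024) and Wen et al. (2024) proved lower bounds for *adversarial* contexts by presenting them in an order that makes earlier exploration useless. Our warm-up adapts that ordering idea. With i.i.d. contexts, every context keeps arriving throughout the game, so the order must be enforced by the losses. The planted-arm technique goes back to Auer et al. (2002).

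## 2 Problem Setup and Preliminaries

Fix a directed graph $G$ on $[K]$, and let $N_{\rm in}(a)=\{a':a'\to a\}$. The graph is strongly observable if every arm has a self-loop or is observed by all other arms. Its independence number $\alpha$ is the largest number of pairwise nonadjacent arms. For a vector $q$, write $q(X)=\sum_{a\in X}q(a)$.

An adversary fixes a table of losses $\ell_{t,c}(a)\in[0,1]$ in advance. In round $t$, the learner sees an independent context $c_t\sim\nu$ and plays $a_t$. It then observes $\ell_{t,c}(a)$ for all $c\in[M]$ and all $a$ with $a_t\to a$. Define

$$L^\star=\min_{\pi:[M]\to[K]}\sum_{t,c}\nu(c)\,\ell_{t,c}(\pi_c),\qquad \mathrm{Reg}=\mathbb E\sum_t\ell_{t,c_t}(a_t)-L^\star .$$

The learner knows $G$, $\nu$, $T$, and the promised bound on $L^\star$. The lower bounds therefore also hold when $\nu$ is unknown.

Our hard tables are random, and averaging yields a fixed hard table. When entries are i.i.d. over time, we may draw them in a list and reveal the next item at each observation. We use two standard facts about a binomial variable $X$: an integer mean is also a median, and $\Pr(X\ge J)\le2^{-J}$ for $J\ge6\,\mathbb EX$.

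**Lemma 3.** *Let $F$ be the law of an $m\times J$ array of independent fair bits. Let $F_k$ be the law in which row $k$ instead has mean $(1-\Delta)/2$, and put $V=(1+\Delta^2)^J$. Then*

$$\mathrm{TV}\Big(F,\frac1m\sum_kF_k\Big)\le\frac12\sqrt{\frac{V-1}m},\qquad F_k(E)\le\sqrt{V\,F(E)}.$$

*The event $E$ may also depend on independent auxiliary randomness.*

*Proof.* Under $F$, the ratios $dF_k/dF$ are independent, with mean $1$ and second moment $V$. Their average has variance $(V-1)/m$. Both claims follow from Cauchy–Schwarz. ∎

## 3 Construction

### 3.1 Warm-up: disjoint chains

**Proposition 4.** *Let $\alpha\ge640$, $n\le\alpha/2$ and $h$ be positive integers with $\alpha n^2h\le T$. There is a transitively closed graph with $\alpha n$ arms, all self-loops, and independence number $\alpha$, with the following property. For $n$ uniform contexts, every learner has regret $\Omega(\alpha n\sqrt h)$ on some table with $L^\star\le\alpha nh$. If $h=1$, the table has $L^\star=0$.*

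*Proof.* The arms are the pairs $(i,j)\in[\alpha]\times[n]$, and $(i,j)\to(i,j')$ exactly when $j\le j'$. Context $j$ *owns* the arms $(\cdot,j)$. Draw distinct chains $i_1,\dots,i_n$ uniformly, and let $\pi^*_j=(i_j,j)$. Put

$$\Delta=h^{-1/2},\qquad g=\lfloor\alpha h/320\rfloor,\qquad J=\lfloor h/20\rfloor .$$

Then $g\ge\alpha h/640$ and $J\le g/2$.

There are $n$ phases of $ng$ rounds, after which all losses vanish. In phase $s$, an arm has loss $1$ in every context that does not own it. The loss of $(i,j)$ in context $j$ is:

- $\mathbf 1\{i\ne i_j\}$ if $j<s$;
- $0$ if $j>s$;
- an independent bit if $j=s$, with mean $(1-\Delta)/2$ for $i=i_s$ and mean $1/2$ otherwise.

Thus $L^\star\le ng\le\alpha nh$, and $L^\star=0$ when $h=1$. No play has a smaller conditional mean loss than $\pi^*$.

Condition on $i_1,\dots,i_{s-1}$ and the history before phase $s$. Then $i_s$ is uniform on the set $I$ of unused chains, and $|I|\ge\alpha/2$. Call a round of phase $s$ *active* if $c_t=s$ or the played arm has one of the prescribed unit losses. For $i\in I$, only an active play in chain $i$ can observe $(i,s)$. An active play outside chain $i_s$ has expected excess loss at least $\Delta/2$.

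Let $N_i$ count the plays in chain $i$ among the first $g$ active rounds. Let $P_i$ be the law given $i_s=i$, and $P_0$ the law with all bits of the phase fair. The event $\{N_i>J\}$ depends on the bits of $(i,s)$ only through the first $J$ observed. Lemma 3 with $m=1$ gives

$$P_i(N_i>J)\le P_0(N_i>J)+\tfrac12\sqrt{e^{1/20}-1}\le P_0(N_i>J)+\tfrac18 .$$

Since $\sum_iN_i\le g$, the average of $P_0(N_i>J)$ over $I$ is at most $g/(|I|(J+1))\le1/8$.

Context $s$ appears at least $g$ times in the phase with probability at least $1/2$. So with probability at least $1/4$, there are at least $g/2$ active plays outside chain $i_s$. Summing over phases gives regret at least $ng\Delta/16=\Omega(\alpha n\sqrt h)$. ∎

### 3.2 From chains to a single component

The warm-up spends a fresh chain on each context, because the best arm of a past context observes the rest of its chain. This limits $n$ to order $\alpha$. The next construction isolates arbitrarily many contexts inside one component of independence number one. It then takes $\alpha$ disjoint copies.

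### 3.3 Construction statement

Let $\alpha,n,h$ be positive integers with

$$16\alpha n^2h\le T,\qquad 16\alpha n^3\sqrt h\le T. \tag{1}$$

Set

$$\Delta=h^{-1/2},\quad B=\lceil n/\sqrt h\rceil,\quad J=6h+\lceil\log_2(8n)\rceil,\quad V=(1+\Delta^2)^{2J},\quad m=\lceil256T^2V\rceil .$$

**The graph.** Identify $1,\dots,n$ with the leftmost leaves of a complete binary tree of depth $d=\lceil\log_2n\rceil$. Write $j\wedge j'$ for the lowest common ancestor. An arm is a tuple $(i,j,y,k)$ with copy $i\in[\alpha]$, leaf $j\in[n]$ and index $k\in[m]$. The map $y$ assigns a label in $[16T]$ to each proper ancestor of $j$.

There are no edges between copies. Arms with the same $(i,j)$ observe themselves and each other. For $j<j'$ and $v=j\wedge j'$, there is exactly one edge between $(i,j,y,k)$ and $(i,j',y',k')$:

$$\begin{aligned}(i,j',y',k')&\to(i,j,y,k)&&\text{if }y(v)=y'(v),\\ (i,j,y,k)&\to(i,j',y',k')&&\text{if }y(v)\ne y'(v).\end{aligned}$$

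Any two arms in a copy are adjacent, so the independence number is $\alpha$. Also $V\le e^{12}(16n)^2$, so $K=\alpha n(16T)^dm$ satisfies $\log K=O(\log^2T)$.

**Contexts and the planted policy.** The contexts are the pairs $(i,j)$, drawn uniformly. Context $(i,j)$ owns the arms $(i,j,\cdot,\cdot)$. Draw independent uniform labels $x_i(v)\in[16T]$ for all copies and internal nodes, and independent uniform indices $k_{i,j}\in[m]$. Writing $x_i|_j$ for the labels on the ancestors of $j$, put

$$\pi^*_{(i,j)}=(i,j,x_i|_j,k_{i,j}).$$

**The losses.** Each round is independently *live* with probability $1/B$. There are $n$ phases, each ending with its $\alpha nh$-th live round. Afterwards all losses vanish. The game stops at time $T$ even if a phase is unfinished.

In phase $s$, an arm has loss $1$ in every context that does not own it. The loss of $(i,j,y,k)$ in context $(i,j)$ is:

- $\mathbf 1\{y(j\wedge s)\ne x_i(j\wedge s)\}$ if $j<s$;
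- $0$ if $j>s$, or if $j=s$ and the round is not live;
- an independent bit if $j=s$ and the round is live, with mean $(1-\Delta)/2$ for the arm $\pi^*_{(i,s)}$ and mean $1/2$ otherwise.

The whole table is drawn before play, so the adversary is oblivious. The planted policy loses at most $1/n$ in each live round of a phase and nothing otherwise. Hence $L^\star\le\alpha nh$, and $L^\star=0$ when $h=1$.

## 4 Analysis

**Theorem 1 (Formal).** *There is an absolute constant $c_0>0$ with the following property. For all integers $\alpha\ge1$ and $T\ge16\alpha$ and all $L\ge0$, there are a graph and a number $M\le T$ such that:*

- *the graph has all self-loops, independence number $\alpha$, and $\log K=O(\log^2T)$;*
- *with $M$ uniform contexts, every learner has $\mathrm{Reg}\ge c_0\Phi(\alpha,T,L)$ on some table with $L^\star\le L$.*

The main step is the following bound.

**Proposition 5.** *On the random table of Section 3.3, every learner has expected regret at least $\alpha n\sqrt h/64$.*

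*Proof.* Call a play *paid* if it has one of the prescribed unit losses. Let $Y_i$ count the paid plays of arms in copy $i$. Let $X_i$ count the live rounds in which the context is $(i,s)$, where $s$ is the current phase, and $\pi^*_{(i,s)}$ is not played.

**Regret decomposition.** Conditional expected excess losses over $\pi^*$ are nonnegative. They are at least $1/2$ for a paid play and at least $\Delta/2$ in a round counted by some $X_i$. Therefore

$$\mathbb E\,\mathrm{Reg}\ge\frac14\sum_i\big(\mathbb EY_i+\Delta\,\mathbb EX_i\big). \tag{2}$$

Fix $i$. We show that its summand, including the factor $1/4$, is at least $n\sqrt h/64$. Since $BJ\ge6n\sqrt h$, this holds if $\mathbb EY_i>BJ/32$. So assume $\mathbb EY_i\le BJ/32$.

**Who observes the planted arm.** The *target block* of phase $s$ consists of the $m$ arms $(i,s,x_i|_s,\cdot)$. They have the same in-neighbors. Consider an unpaid play $(i,j,y,k)$ in phase $s$ with $j\ne s$, and put $v=j\wedge s$.

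- If $j<s$, then $y(v)=x_i(v)$ because the play is unpaid. The edges point from the target block to the played arm, so the block is not observed.
- If $j>s$, the block is observed exactly when $y(v)=x_i(v)$. Call this a *lucky guess*.

Thus the block is observed only through a paid play in copy $i$, a play in context $(i,s)$, or a lucky guess.

**Stopping.** Let $\sigma$ be the first round in which one of the following occurs, with $\sigma=\infty$ if there is none:

1. a lucky guess;
2. the $(J+1)$-st live round overall with a paid play in copy $i$;
3. the $(J+1)$-st live round of the current phase $s$ with context $(i,s)$.

Before $\sigma$, each target block is observed in at most $2J$ live rounds of its phase. Let $Z_s$ be the $m\times2J$ array supplying these observations in context $(i,s)$. Given $k_{i,s}=k$, it has the law $F_k$ of Lemma 3.

All plays up to and including round $\sigma$, and the cause of stopping, are functions of $Z_1,\dots,Z_n$ and of randomness independent of $(k_{i,s},Z_s)_{s\le n}$. This is because no other entry of the table depends on the indices $k_{i,s}$.

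**Lucky guesses are rare.** First make all bits in copy $i$ fair. A lucky guess in phase $s$ concerns a node $v$ whose left subtree contains $s$. With fair bits, the table uses $x_i(v)$ only in phases that belong to the right subtree of $v$, and these come later. So $x_i(v)$ is independent of the current play, and a lucky guess ever occurs with probability at most $T/(16T)$.

By Lemma 3, restoring the true arrays changes the probability of stopping by cause 1 by at most $\frac n2\sqrt{V/m}\le n/(32T)$. This cause therefore has probability at most $1/8$.

**The other causes are rare.** Whether a round is live is independent of the play in that round. So the expected number of live paid plays in copy $i$ is $\mathbb EY_i/B$. By Markov's inequality, cause 2 has probability at most $1/32$.

In each phase, the count in cause 3 is dominated by a binomial variable with mean $h$. Cause 3 has probability at most $n2^{-J}\le1/8$.

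**The planted arm is not found.** Let $E_k$ be the event that index $k$ of the target block is played in phase $s$ before $\sigma$. At most $T$ of these events occur. By Lemma 3 and Jensen's inequality, the planted arm is played in phase $s$ before $\sigma$ with probability

$$\frac1m\sum_kF_k(E_k)\le\sqrt{\frac Vm\sum_kF(E_k)}\le\sqrt{\frac{VT}m}\le\frac1{16\sqrt T}.$$

The sum over phases is at most $1/64$, because $16n^2\le T$.

**Counting mistakes.** Extend the contexts and live coins beyond time $T$. By (1), the expected total length of the phases is $\alpha n^2hB\le T/8$. They are therefore unfinished at time $T$ with probability at most $1/8$.

The total number of live rounds whose context is $(i,s)$ for the current $s$ is binomial with mean $nh$. It is smaller than $nh$ with probability at most $1/2$.

The six failure probabilities sum to at most

$$\tfrac18+\tfrac1{32}+\tfrac18+\tfrac1{64}+\tfrac18+\tfrac12<\tfrac{15}{16}.$$

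Outside these events, $X_i\ge nh$. Hence $\frac\Delta4\mathbb EX_i\ge n\sqrt h/64$, and (2) completes the proof. ∎

*Proof of Theorem 1.* Put $u=T/(16\alpha)\ge1$ and $\lambda=\min\{L/\alpha,u\}$. Call real numbers $n,h\ge1$ *admissible* if

$$n^2h\le u,\qquad \big(n\le\alpha/2\ \text{ or }\ n^3\sqrt h\le u\big),\qquad\big(h=1\ \text{ or }\ nh\le\lambda\big).$$

Rounding down preserves admissibility and loses a constant factor in $n\sqrt h$. Propositions 4 and 5 then give regret $\Omega(\alpha n\sqrt h)$ with $L^\star\le L$. In the case $n\le\alpha/2$ with $\alpha<640$, use Proposition 5 with one leaf, losing another constant factor.

The choice $h=1$ admits

$$n=r_0:=\min\big\{\sqrt u,\ \max\{\alpha/2,u^{1/3}\}\big\}.$$

For $\lambda>0$, also consider $n=\min\{u/\lambda,\max\{\alpha/2,(u^2/\lambda)^{1/5}\}\}\ge1$ and $h=\lambda/n$. Then

$$n\sqrt h=\sqrt{n\lambda}=r_1:=\min\big\{\sqrt u,\ \max\{\sqrt{\alpha\lambda/2},\,u^{1/5}\lambda^{2/5}\}\big\}.$$

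If $h\ge1$, this pair is admissible. If $h<1$, then $\lambda<n$. In that case either $\sqrt{n\lambda}\le\alpha/2$ or $(n\lambda)^3\le n^5\lambda\le u^2$, so $r_1\le r_0$.

In all cases the regret is $\Omega(\alpha\max\{r_0,r_1\})=\Omega(\Phi(\alpha,T,L))$. ∎

**Cross-learning gives no benefit on these instances.** Running the algorithm of Zhang et al. (2026) separately in each context gives $\widetilde O(\sqrt{\alpha ML^\star}+\alpha M)$. Proposition 4, and Proposition 5 with $\alpha=1$, have $M=n$ and match this bound up to logarithmic factors.

## 5 Conclusion

Contexts are free for the worst-case rate of graphical bandits, but not for the small-loss rate. For known $\nu$ and $L^\star=0$, our theorems and that of Huang and Huang place the worst-case regret between

$$\min\{\sqrt{\alpha T},\ \alpha^2+\alpha^{2/3}T^{1/3}\}\qquad\text{and}\qquad\min\{\sqrt{\alpha T},\ \alpha T^{1/3}\},$$

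up to logarithmic factors. These agree for constant $\alpha$ and for $T\le\alpha^3$. Elsewhere they differ by at most a factor $\alpha^{1/3}$.

We have not proved a matching upper bound for intermediate $L$. Theorem 2 needs $\nu$ and makes no claim of computational efficiency. The graph with $\alpha=1$ has quasi-polynomially many arms and is not transitively closed, so the $T^{1/3}$ lower bound does not apply to the auction graph itself.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT, 2015.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. NeurIPS, 2019.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
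- Y. Han, Z. Zhou, T. Weissman. Optimal no-regret learning in repeated first-price auctions. Operations Research, 2024.
- R. Huang, Z. Huang. Nearly tight bounds for cross-learning contextual bandits with graphical feedback. arXiv:2502.04678, 2025.
- C.-W. Lee, H. Luo, M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. COLT, 2020.
- T. Lykouris, K. Sridharan, É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.
- S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS, 2011.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.
- Y. Wen, Y. Han, Z. Zhou. Stochastic contextual bandits with graph feedback: from independence number to MAS number. NeurIPS, 2024.
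- M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

## Appendix A: Requests, Experiments, and Conventions

The appendices prove Theorem 2. Their notation is independent of Sections 3 and 4.

Assume $K\ge2$, discard contexts with $\nu(c)=0$, and fix a zero-loss policy $\pi^*$. Replace each observed loss by an independent bit with the same mean. This preserves expected losses and keeps $\pi^*$ at zero loss, so we may assume the table is binary. Put

$$\iota=\lceil\log_2(4KT)\rceil,\quad\gamma=2^{-10\iota},\quad\mathcal A=42\alpha\iota,\quad\rho=\frac1{6\iota},\quad D=\lceil T^{1/3}\rceil .$$

Let $S$ be the set of arms with self-loops, and $C_0=\{c:\pi^*_c\in S\}$.

**Requests.** A *request* $(t,c)$ asks, before round $t$, what to play if $c_t=c$. Its *volume* is $\nu(c)$. The learner is a sequence of layers. Each layer either *serves* a request with a distribution on arms or passes it on. The cost of service is $\nu(c)$ times the mean loss of that distribution. In Appendices B–D, all arms lie in $S$ and all requests come from $C_0$. Appendix E arranges this.

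**Experiments.** An *experiment* is a table $e_c(a)\ge0$ with $\sum_ae_c(a)\le1$, chosen before the round. Its marginal is $\bar e(a)=\sum_c\nu(c)e_c(a)$. Its cost is $\sum_{c,a}\nu(c)e_c(a)\ell_{t,c}(a)$.

There are $6\iota$ slots, each holding a possibly zero experiment. In each round the learner selects a uniform slot and plays arm $a$ with probability $e_{c_t}(a)$. Only that slot receives the feedback. With the remaining probability, the learner follows the serving distribution, or plays arbitrarily if there is none, and discards the feedback.

An experiment therefore sees arm $a$ with probability $\rho\,\bar e(N_{\rm in}(a))$. The regret is at most the expected sum of experiment costs, service costs, and unserved volume.

For the analysis, give each slot its own independent context draw, and let $c_t$ be the draw of the selected slot. A layer's state then depends only on the slot choices, its own randomness, and earlier layers.

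**Elimination.** For a set $V$ of arms, let $\phi(V)=\sum_{j=1}^{|V|}1/j\le\iota$. Suppose each arm $a\in V$ with loss $1$ is deleted with probability at least $r(a)$. Then

$$\mathbb E[\text{decrease of }\phi(V)]\ge\frac1{|V|}\sum_{a\in V}r(a)\,\ell_{t,c}(a). \tag{3}$$

## Appendix B: Graph Structure

**Lemma 6.** *Let $q\ge0$ have total mass at most $1$.*

1. *For every $u>0$, $\;q(\{a:q(N_{\rm in}(a))\le u\})\le2\alpha u$.*
2. *$\sum_aq(a)/(\gamma+q(N_{\rm in}(a)))\le\mathcal A$.*
3. *Some distribution $\zeta$ satisfies $\zeta(N_{\rm in}(a))\ge1/(2\alpha)$ for all $a$.*

*Proof.* By the Motzkin–Straus theorem, two independent draws from any distribution $p$ are equal or adjacent with probability at least $1/\alpha$. Hence $\sum_ap(a)p(N_{\rm in}(a))\ge1/(2\alpha)$.

Apply this to $q$ conditioned on the set in part 1 to obtain that part. For part 2, arms with $q(N_{\rm in}(a))\le\gamma$ contribute at most $2\alpha$, and each of the $10\iota$ dyadic ranges above $\gamma$ contributes at most $4\alpha$. Part 3 follows from the same inequality and the minimax theorem. ∎

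The next lemma adapts the fixed point of Zhang et al. (2026) to a mixture of vectors.

**Lemma 7 (Thinning).** *Let $Q$ be a distribution on finitely many nonnegative vectors $z^U$, each of mass at most $1$. Let $\eta>0$ and $B\in(0,\infty]$. There is a vector $w$ such that, with*

$$\theta(a)=\frac{w(a)}{w(a)+\eta},\quad R_U=\sum_a\frac{z^U(a)}{w(a)+\eta},\quad\chi_U=\min\Big\{1,\frac B{R_U}\Big\},\quad q(a)=\theta(a)\,\mathbb E_Q[\chi_Uz^U(a)],$$

*we have $w(a)=\gamma+q(N_{\rm in}(a))$ and $\mathbb E_Q\min\{R_U,B\}\le\mathcal A$. Multiplying $z^U$ by $\theta$ removes mass $\eta R_U$.*

*Proof.* Take $\chi_U=1$ when $R_U=0$. The map $w\mapsto\gamma+q(N_{\rm in}(\cdot))$ is a continuous self-map of $[\gamma,1+\gamma]^S$, so Brouwer's theorem gives $w$. Then $\mathbb E_Q[\chi_UR_U]=\sum_aq(a)/w(a)\le\mathcal A$ by Lemma 6. The last claim is the identity $1-\theta=\eta/(w+\eta)$. ∎

Every value of $\eta$ used below is at least $T\gamma$.

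**Thinned elimination.** Suppose each context in a given set holds a nonempty set $V_c$, with uniform distribution $p_c$. Apply Lemma 7 to the single vector $\sum_c\nu(c)p_c$, with $B=\infty$. Run the experiment $e_c(a)=\theta(a)p_c(a)$, and delete from these $V_c$ every arm seen to have loss $1$ in context $c$.

Thinning removes mass at most $\eta\mathcal A$. Arm $a$ is seen with probability $\rho(w(a)-\gamma)$, and $\theta(a)\le w(a)/\eta$. So by (3), the cost of one round is at most

$$\frac1{\rho\eta}\,\mathbb E\Big[\text{decrease of }\sum_c\nu(c)\phi(V_c)\Big]+\frac1T. \tag{4}$$

**Short descriptions.** Fix $\mu\in[1/T,1]$ and put $\kappa=\mu/(16\alpha\iota)$. A *plan* for $U\subseteq S$ is an experiment $x$ whose marginal has mass at most $\mu$ and satisfies $\bar x(N_{\rm in}(a))\ge\kappa$ for all $a\in U$.

**Lemma 8.** *There is a family $\mathcal U$ of sets of arms, depending only on $G$ and $T$, with $\ln|\mathcal U|=O(\alpha\iota^3)$ and the following property. For each such $\mu$, some $U^*\in\mathcal U$ satisfies $\nu(\{c\in C_0:\pi^*_c\notin U^*\})\le\mu$ and has a plan supported on the pairs $(c,\pi^*_c)$.*

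*Proof.* Let $r=\lceil48\alpha\ln(2K)\rceil$. Each $r$-tuple of arms defines a *basic set*: the arms observed by at least $r/(8\alpha)$ of its entries. Let $\mathcal U$ consist of all unions of at most $\iota$ basic sets.

Start from $C_0$. While $\nu(C_j)>\mu$, let $q_j$ be the law of $\pi^*_c$ given $c\in C_j$, and sample an $r$-tuple from $q_j$. By Chernoff bounds and a union bound, with probability at least $1/2$ its basic set $U_j$ satisfies

$$\Big\{a:q_j(N_{\rm in}(a))>\tfrac1{4\alpha}\Big\}\subseteq U_j\subseteq\Big\{a:q_j(N_{\rm in}(a))\ge\tfrac1{16\alpha}\Big\}.$$

Fix such a set and let $C_{j+1}=\{c\in C_j:\pi^*_c\notin U_j\}$. Lemma 6 gives $\nu(C_{j+1})\le\nu(C_j)/2$, so there are at most $\iota$ steps. Take $U^*=\bigcup_jU_j$ and

$$x_c(\pi^*_c)=\frac\mu\iota\sum_j\frac{\mathbf 1\{c\in C_j\}}{\nu(C_j)}\le1,$$

summing over the steps performed. Then $\bar x=(\mu/\iota)\sum_jq_j$, so $x$ is a plan for $U^*$. ∎

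Put $H=\ln|\mathcal U|+32\alpha\iota^2=\widetilde O(\alpha)$. The next two appendices prove the following.

**Proposition 9.** *Let $100HD\le N\le T$. Suppose a layer receives requests of expected volume at most $N$. Using four experiments, it can pass on expected volume at most $N/2$, at expected cost $\widetilde O(\alpha T^{1/3}+\alpha^2)$.*

Call the first $D^2$ requests that the layer receives from each context *short*, and the rest *long*.

## Appendix C: Long Requests

In each round, run thinned elimination on the contexts making long requests, with $\eta=N/(100\mathcal AT)$. Initially $V_c=S$, and $V_c$ always contains $\pi^*_c$. Serve $c$ with the normalized $e_c$ if $\sum_ae_c(a)\ge1/2$. Otherwise pass the request on.

The volume passed on is at most $2\eta\mathcal AT=N/50$. The contexts that ever make long requests have expected mass at most $N/D^2$. By (4), the expected experiment cost is at most

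$$\frac{\iota N}{\rho\eta D^2}+1=\widetilde O(\alpha T^{1/3}).$$

The service cost is at most twice the experiment cost.

## Appendix D: Short Requests

Put $\mu=N/(100D^2)\ge1/T$. If $\mu\ge1$, pass on all short requests, whose volume is at most $D^2\le N/100$. Assume now that $\mu<1$.

Cut each context's short requests into consecutive *segments* of $D$ requests. The last segment may be incomplete. Give a segment of context $c$ weight $\nu(c)$. The expected total weight is at most $N/D+1\le2N/D$.

### D.1 The procedure

**Weights.** A pair $(c,a)$ *dies* when the mixture experiment, defined below, sees loss $1$ on it. For $U\in\mathcal U$, let $x^U$ maximize

$$\mathrm{Ent}(x)=\sum_{c,a}\nu(c)x_c(a)\ln\frac1{x_c(a)}$$

over the compact convex set of plans for $U$ that vanish on dead pairs. Jensen's inequality gives $0\le\mathrm{Ent}(x)\le\mu\iota$. Define

$$W(U)=2^{-f(U)}\exp\big(2\,\mathrm{Ent}(x^U)/\kappa\big),$$

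where $f(U)$ counts the probes failed by $U$. Set $W(U)=0$ if no plan remains. Let $Q$ be $W$ normalized.

**Mixture experiment.** Apply Lemma 7 to the marginals $\bar x^U$, with $B=100\mathcal A$ and $\eta=\kappa/(2B)$. Run $e_c(a)=\theta(a)\,\mathbb E_Q[\chi_Ux^U_c(a)]$.

**Probe experiment.** When a segment of context $c$ starts, mark it as a *probe* independently with probability $\beta\nu(c)$, where $\beta=100HD/N\le1$. In each round that belongs to some probe, run the experiment that plays $\zeta$ in all contexts.

A set $U$ *fails* a complete probe of context $c$ if this experiment saw every $a\in U$ have loss $1$ in context $c$, in some round of that segment. At the end of a round, first update the weights for deaths. Then process completed segments one at a time in a fixed order.

**Sampled experiment.** Maintain a random set $\widehat U$, initially drawn from $Q$. At each update, keep it with probability $W_{\rm new}(\widehat U)/W_{\rm old}(\widehat U)$, and otherwise redraw it from the new $Q$. This is the lazy sampling rule of Geulen et al. (2010).

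A round is *usable* if $R_{\widehat U}\le B$. In usable rounds, run $\hat e_c(a)=\theta(a)x^{\widehat U}_c(a)$. Its marginal gives each $a\in\widehat U$ in-neighborhood mass

$$\hat w(a)\ge\kappa-\eta B=\kappa/2 .$$

**Service.** Put $g=\lceil2\alpha\ln(100K)/\rho\rceil$ and $\kappa'=\min\{\kappa/2,1/(100g)\}$. Each segment starts with $V=\widehat U$ and serves its requests in usable rounds uniformly from $V$.

If, in such a round, the sampled experiment sees $a\in V$ have loss $1$ in the segment's context, delete $a$ with probability $\kappa'/\hat w(a)$. Given that this slot is selected, the deletion probability is exactly $\kappa'$.

Requests in unusable rounds are passed on. The rest of a segment is passed on once $V$ is empty or $\widehat U$ is redrawn.

### D.2 Total progress

Weights never increase. For each update, let $\delta$ be the fraction of the total weight that it removes. The initial total is at most $e^H$. The plan of $U^*$ from Lemma 8 never dies, so the final total is at least $2^{-f(U^*)}$.

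The set $U^*$ can fail only in contexts with $\pi^*_c\notin U^*$. These have mass at most $\mu$, and each has at most $D$ segments. Thus $\mathbb Ef(U^*)\le\beta\mu D=H$, and

$$\mathbb E\sum\delta\le H+\mathbb Ef(U^*)\ln2\le2H. \tag{5}$$

For the analysis, draw an arm from $\zeta$ in every round, whether or not a probe needs it. Use these draws to define the probe observations and the failing sets for *every* segment. A segment's mark then affects no state until that segment is processed.

Let $\mathcal G$ be generated by the slot choices, all earlier layers, the mixture draws, the draws from $\zeta$, and the marks. The requests and weights are $\mathcal G$-measurable. By induction over updates, conditionally on $\mathcal G$, the set $\widehat U$ always has law $Q$ and is redrawn with probability $\delta$.

### D.3 Costs

Let $O(a)$ indicate that the mixture experiment sees $a$ in the current round. The mass of $x^U$ that dies is

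$$z_U=\sum_{c,a}\nu(c)x^U_c(a)O(a)\ell_{t,c}(a).$$

Write $x=x^U$. The entropy maximizer has maximal support, because $-y\ln y$ has infinite slope at zero. For any surviving plan $x'$, first-order optimality therefore gives

$$\mathrm{Ent}(x)-\mathrm{Ent}(x')\ge\sum_{c,a}\nu(c)\Big(x'_c(a)\ln\frac{x'_c(a)}{x_c(a)}-x'_c(a)+x_c(a)\Big)\ge z_U .$$

The last step holds because all summands are nonnegative and $x'$ vanishes on dead pairs. So $W(U)$ is multiplied by at most $e^{-2z_U/\kappa}$. Define

$$y_U=\frac{\chi_U}B\sum_{c,a}\nu(c)x^U_c(a)\frac{O(a)\ell_{t,c}(a)}{w(a)+\eta}.$$

Then $y_U\le\chi_UR_U/B\le1$ and $y_U\le z_U/(B\eta)=2z_U/\kappa$. The death update thus has $\delta\ge\mathbb E_Qy_U/2$. Since $\mathbb EO(a)=\rho(w(a)-\gamma)$, conditionally on the past,

$$\mathbb E\delta\ge\frac\rho{2B}\Big(\text{mixture cost of the round}-\frac1T\Big).$$

By (5), the expected total mixture cost is at most $4BH/\rho+1=\widetilde O(\alpha^2)$. The sampled experiment costs no more in expectation, because $\widehat U\sim Q$ given $\mathcal G$ and $\mathbf 1\{R_U\le B\}\le\chi_U$.

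The expected number of probes is at most $2\beta N/D=200H$. Each occupies at most $D$ rounds, so probes cost $\widetilde O(\alpha D)$.

Finally, (3) bounds the expected service cost by

$$\frac{2N}D\cdot\frac\iota{\rho\kappa'}=\widetilde O\Big(\frac{N\alpha}{D\mu}\Big)=\widetilde O(\alpha D).$$

### D.4 Volume passed on

Every short request that is passed on belongs to one of six classes. We bound the expected volume of each.

1. **Incomplete segments.** There is at most one per context, so their volume is at most $D\le N/100$.

2. **Unusable rounds.** Lemma 7 gives $Q(R_U>B)\le\mathcal A/B=1/100$. Conditioning on $\mathcal G$ bounds the volume by $N/100$.

3. **Segments interrupted by a redraw before they are processed.** Each redraw interrupts at most one segment per context. By (5), the volume is at most $2HD\le N/50$.

4. **Complete segments that $\widehat U$ fails when they are processed.** Let $F$ be the family of failing sets, and take $Q$ just before processing. If the segment is marked, then $\delta=Q(F)/2$. Its mark is independent of $Q(F)$ and of its completion. Hence (5) gives $\mathbb E\sum\beta\nu(c)Q(F)\le4H$, summing over complete segments. The volume is at most $4HD/\beta=N/25$.

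5. **Segments in which some arm has at least $g$ unit losses, none seen by the probe observations.** Requests are fixed before the round's draws. Given the past at the start of a segment, this event has probability at most $K(1-\rho/(2\alpha))^g\le1/100$. The volume is at most $N/50$.

6. **Other segments in which $V$ becomes empty.** Outside classes 1, 3, 4 and 5, the initial $V$ contains an arm with fewer than $g$ unit losses in the segment. Condition on $\mathcal G$ and the trajectory of $\widehat U$, and fix such an arm. The draws of the sampled experiment and the deletion coins remain fresh. So this arm is deleted with probability at most $g\kappa'\le1/100$, and the volume is at most $N/100$.

Together with Appendix C, the expected volume passed on is at most $0.13N\le N/2$. This proves Proposition 9. ∎

## Appendix E: Arms Without Self-Loops

Place the following stage before all layers. Each context keeps a set $V_c$, initially $[K]\setminus S$, and is served uniformly from it while it is nonempty. Once $V_c$ is empty, the context's requests go to the first layer. Such a context necessarily lies in $C_0$. Two experiments delete from $V_c$ every arm they see to have loss $1$ in context $c$.

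**Contexts with at least two arms.** The first experiment plays uniformly from $V_c$ when $|V_c|\ge2$. Let $m_t$ be the mass of these contexts, a set that only shrinks. By strong observability, each arm outside $S$ is seen with probability at least $\rho m_t/2$.

By (3), the rounds with $m_t\in(2^{-j-1},2^{-j}]$ cost at most $4\iota/\rho$ in expectation. The rounds with $m_t\le1/T$ cost at most $1$ in total. So this experiment, and the service of these contexts, cost $\widetilde O(1)$.

**Contexts with one arm.** Such a context can incur a loss only if it lies in $C_0$. If $\nu(C_0)\le1/T$, the total service cost is at most $1$.

The second experiment handles the other case. It keeps separate sets $V'_c$, initially $S$. Let $m'_t\ge\nu(C_0)$ be the mass of contexts with $V'_c\ne\emptyset$. While $m'_t>1/T$, run thinned elimination on these sets with $\eta=m'_t/(2\mathcal A)$. Applying (4) to each dyadic range of $m'_t$ bounds the expected cost by $\widetilde O(\alpha)$.

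Thinning leaves mass at least $m'_t/2$ on $S$, and every arm of $S$ observes every arm outside $S$. So when $\nu(C_0)>1/T$, each arm outside $S$ is seen with probability at least $\rho\nu(C_0)/2$ in every round. By (3), serving the contexts with one arm costs at most $2/\rho$.

## Appendix F: Assembly of Theorem 2

If $S=\emptyset$, Appendix E serves every request. Otherwise, follow it by layers with $N=T,T/2,T/4,\dots$, for as long as $N\ge100HD$. By Proposition 9 and induction, each layer receives expected volume at most its value of $N$.

There are at most $\iota$ layers, so the $4\iota+2$ experiments fit in the $6\iota$ slots. The expected unserved volume is at most $100HD=\widetilde O(\alpha T^{1/3})$. Adding the costs of the layers and of Appendix E gives

$$\mathrm{Reg}=\widetilde O(\alpha T^{1/3}+\alpha^2).\qquad∎$$
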